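\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Comp}{\operatorname{Comp}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{Minimax Identification of Sparse Structures and Communities in High-Dimensional Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

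\begin{document}
\maketitle

\begin{abstract}
Large collections of variables often split into communities that are small compared with the whole. Shi, Wang and Ying model this by a Gaussian precision matrix $S+L$, with $S$ sparse and $L$ made of low-rank blocks on an unknown partition. They prove selection consistency in fixed dimension $p$, under eigengap and irrepresentability conditions. We give a three-stage procedure that needs neither condition and allows $p$ and the rank of $L$ to be much larger than the sample size $n$. For incoherent blocks of size at least $d$ and a sparse part of degree at most $\sqrt d$, it estimates $S$ and $L$ entrywise at the minimax rates $\sqrt{\log p/n}$ and $\sqrt{\log p/(nd)}$. The signs of both matrices, the communities and their ranks are recovered from order $\theta^{-2}\log p+(d\ell^2)^{-1}\log p$ observations, where $\theta$ and $\ell$ are the entrywise signal levels of $S$ and $L$. This order is also necessary. The optimal procedure contains one exhaustive search. A polynomial-time version reaches the same conclusions with order $\ell^{-2}\min\{\log p,p/d^2\}$ further observations. The estimation bounds also cover overlapping communities.
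\end{abstract}

\section{Introduction}

A Gaussian graphical model records conditional dependence in the support of a precision matrix. When the variables form groups, such as pathways of genes or sectors of a market, this support is dense inside the groups and sparsity alone describes it poorly. \citet{shi} therefore write the precision matrix as $S^*+L^*$, where $S^*$ is sparse and $L^*$ has one low-rank diagonal block for each community.

Their main result (Theorem 2; our numbering and comparisons refer to the arXiv version) concerns an adaptively penalized likelihood estimator. It gives entrywise errors of order $n^{-1/2+\varepsilon}$ for a small $\varepsilon>0$, and consistent recovery of $\sign(S^*)$, $\sign(L^*)$ and $\rank(L^*)$. The dimension $p$ is fixed, the nonzero eigenvalues of $L^*$ must be distinct, and an irrepresentability condition is imposed. The theorem does not say how many observations are needed.

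For growing $p$, most work treats a low-rank part with no further structure. \citet{cpw} recover $\sign(S^*)$ and the rank under irrepresentability when $n\gtrsim p$. \citet{renzhou} remove irrepresentability when the entries of $L^*$ lie below the noise level, and still use $n\gtrsim p$ for the rank. \citet{meng} bound the Frobenius error. Recently \citet{peng} obtained exact recovery for indefinite $L^*$, again under irrepresentability, and showed that recovering its inertia takes at least order $p$ observations.

Less is known when the low-rank part is structured. \citet{wainwright} asked whether a sparse factorization of $L^*$ allows faster rates. \citet{vinyes} identify disjoint rank-one blocks of equal size when the precision matrix is known exactly. One can also estimate all entries of the precision matrix to accuracy $\sqrt{\log p/n}$ \citep{rszz}. However, a community of size $d$ has entries of order $1/d$, so this reveals it only when $n\gtrsim d^2\log p$. Sparse principal component analysis, which is the case of a single block with $S^*=I$, suggests that $d\log p$ should suffice \citep{amini}.

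We show that it does, with an unknown sparse part and any number of unknown blocks. The contributions are the following.
\begin{enumerate}
\item We give one explicit condition on $L^*$ that makes the decomposition globally identifiable. It covers incoherent blocks of arbitrary unequal sizes as well as overlapping communities.
\item We prove finite-sample entrywise bounds with no eigengap, irrepresentability or signal strength condition. For degrees up to $\sqrt d$, the bound for $L^*$ is smaller by a factor $\sqrt d$ than the bound for the entries of the precision matrix itself.
\item We recover the signs, the number of communities, their members and their ranks. For degrees up to $\sqrt d$, we prove lower bounds that match both the sample size and the error rates.
\item We give a polynomial-time version. It needs a stronger signal to find the communities, and then estimates every block at the rate determined by its own size.
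\end{enumerate}

Section \ref{sec:model} describes the model and Section \ref{sec:method} the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} lists what remains open. All proofs are in Appendix \ref{app}.

\subsection{Notation}
Let $[p]=\{1,\dots,p\}$, let $e_j$ be the $j$-th coordinate vector, and let $\mathbf 1$ be the all-ones vector. For a matrix $A$, the largest absolute entry is $\|A\|_\infty$, the spectral norm is $\|A\|_2$, and the Frobenius norm is $\|A\|_F$. The largest $\ell_1$ norm of a row or a column is $\nm{A}$. This norm is submultiplicative and dominates $\|A\|_2$. We write $\sym(A)=(A+A^T)/2$, and $A^+$ for the pseudoinverse. A subscript $-i$ deletes the $i$-th coordinate or column.

The model has real parameters $M,\mu\ge1$ and integer parameters $s,d\geq 1$. The letter $C$ denotes constants that depend only on $(M,\mu)$ and may change from line to line. Define
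\[
\K=\{u\in\mathbb R^p:\|u\|_1\le1,\ \|u\|_\infty\le 1/d\},\qquad
\Q=\{Q\in\mathbb R^{p\times p}:\nm{Q}\le\mu,\ \|Q\|_\infty\le\mu/d\},
\]
\[
\|A\|_\K=\max_{u\in\K,\ j\in[p]}u^TAe_j,\qquad \|A\|_\square=\max_{u,v\in\K}u^TAv .
\]
The last norm is a version of the cut norm \citep{frieze} restricted to $d\times d$ submatrices.

\section{Graphical models with community structure}\label{sec:model}
As in \citet{shi}, we observe $\widetilde X=\widetilde CB^*+R\in\mathbb R^{n\times p}$. Here $\widetilde C\in\mathbb R^{n\times q}$ is a fixed design, and the rows of $R$ are independent $N(0,\Sigma^*)$ vectors with
\[
\Theta^*=(\Sigma^*)^{-1}=S^*+L^* .
\]
The matrices $S^*$ and $L^*$ are symmetric, and $L^*$ may be indefinite. For estimation, the only property of communities that we use is
\begin{equation}\label{eq:self}
L^*=L^*Q^*\quad\text{for some }Q^*\in\Q .
\end{equation}
Thus each column of $L^*$ is a combination of columns with weights of order at most $1/d$. Self-representation with sparse weights is familiar from subspace clustering \citep{elhamifar}. In \eqref{eq:self} the weights are spread out instead. Two settings lead to this condition.

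\subsection{Non-overlapped communities}\label{sec:blocks}
Let $\cC_1,\dots,\cC_m$ partition $[p]$ into sets of sizes $d_k\ge d$, and let $L^*=\diag(L_1^*,\dots,L_m^*)$ with respect to this partition. Suppose that the orthogonal projector $P_k$ onto the range of $L_k^*$ is incoherent:
\begin{equation}\label{eq:inc}
\max_i\,(P_k)_{ii}\le\mu/d_k .
\end{equation}
Then the entries of $P_k$ have modulus at most $\mu/d_k$, and its columns have $\ell_1$ norm at most $\sqrt{d_k}\sqrt{\mu/d_k}=\sqrt\mu$. Hence \eqref{eq:self} holds with $Q^*=\diag(P_1,\dots,P_m)$. In the same way $\nm{L^*}\le\sqrt\mu\,\|L^*\|_2$. Each block has rank at most $\mu$, while the total rank may be of order $p/d$.

\subsection{Overlapping communities}\label{sec:overlap}
Let $L^*=A\Phi A^T$, with $A\in\mathbb R^{p\times m}$ and $\Phi$ symmetric. This form arises when $m$ possibly dependent latent variables are marginalized. Suppose that the rows of $A$ have $\ell_1$ norm at most $\mu$ and its columns have $\ell_1$ norm at most $\mu d$. Suppose also that each community $k$ has a set $I_k$ of $d$ nodes whose rows of $A$ equal $\pm e_k^T$; these are pure nodes in the sense of \citet{bing}. Put $A'_{ik}=A_{ik}/d$ for $i\in I_k$ and $A'_{ik}=0$ otherwise. Then $A^TA'=I$, and \eqref{eq:self} holds with $Q^*=A'A^T$.

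\section{Proposed method}\label{sec:method}
\subsection{A three-stage procedure}
Fix $\alpha\in(0,1/2]$ and set
\[
N=\lfloor (n-q)/3\rfloor,\qquad \lambda=\sqrt{\log(p/\alpha)/N},\qquad \epsilon=200M^2\lambda .
\]

The first stage removes the covariates. Choose $\Gamma\in\mathbb R^{n\times3N}$ with $\Gamma^T\Gamma=I$ and $\Gamma^T\widetilde C=0$. The rows of $\Gamma^T\widetilde X$ are independent $N(0,\Sigma^*)$ vectors. Split them into $X^{(1)},X^{(2)},X^{(3)}\in\mathbb R^{N\times p}$, and let $\widehat\Sigma=X^{(1)T}X^{(1)}/N$.

The second stage, given in Section \ref{sec:alg}, returns estimates $\widehat S$ and $\widetilde L$. It is based on the following observation. Single entries of $\Theta^*$ can be estimated to accuracy $\lambda$, but the entries of $\Theta^*Q$, for a given $Q\in\Q$, can be estimated to accuracy $\lambda/\sqrt d$. We use $X^{(1)}$ to find a matrix $\widehat Q$ of probes such that $L^*\widehat Q$ nearly determines $L^*$. We then measure this product on $X^{(2)}$.

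The third stage uses a threshold $\delta$. Join $i$ and $j$ when $|\widetilde L_{ij}|>\delta$, and let $\widehat\cC_1,\dots,\widehat\cC_{\widehat m}$ be the connected components. Let $\widetilde L_k$ be the block of $\widetilde L$ on $\widehat\cC_k$, and let $\Pi_k$ be its spectral projector for the eigenvalues of modulus greater than $|\widehat\cC_k|\delta$. The output is
\[
\widehat L=\diag(\widehat L_1,\dots,\widehat L_{\widehat m}),\qquad \widehat L_k=\Pi_k\widetilde L_k .
\]

\subsection{Algorithm}\label{sec:alg}
The second stage has two versions. The \emph{exhaustive version} runs Steps 1--5 with $\|\cdot\|_\bullet=\|\cdot\|_\square$. The \emph{polynomial version} runs them with $\|\cdot\|_\bullet=\|\cdot\|_2/d$ if $\sqrt{p/N}<d\lambda$. Otherwise it stops after Step 2 and returns $\widetilde L=L^{(T)}$.

\paragraph{Step 1 (pilot).} Let the $j$-th column of $\Theta_0$ minimize $\|x\|_1$ subject to $\|\widehat\Sigma x-e_j\|_\infty\le8M\lambda$, and let it be zero if this is infeasible. Put $Y=\Theta_0+\Theta_0^T-\Theta_0^T\widehat\Sigma\Theta_0$.

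\paragraph{Step 2 (separation).} Let $L^{(0)}=0$ and $\tau_t=2^{-t}M+12\mu^2\epsilon$. Let $T\ge0$ be the least integer with $2^{-T}M\le\epsilon$. For $t=0,\dots,T$, obtain $S^{(t)}$ from $Y-L^{(t)}$ by setting to zero all entries of modulus at most $\tau_t$, and compute
\[
Q_t\in\argmin_{Q\in\Q}\|(Y-S^{(t)})(I-Q)\|_\K,\qquad L^{(t+1)}=\sym\big((Y-S^{(t)})Q_t\big).
\]
Put $\widehat S=S^{(T)}$.

\paragraph{Step 3 (probes).} With $\mathcal R(H)=\widehat\Sigma(\widehat S+H)-I$, compute
\[
\widehat H\in\argmin_{\nm{H}\le2M}\big\{\|\mathcal R(H)\|_\bullet+\|\widehat S\,\mathcal R(H)\|_\bullet\big\},\qquad
\widehat Q\in\argmin_{Q\in\Q}\|\widehat H(I-Q)\|_\bullet .
\]

\paragraph{Step 4 (measurement).} Let $g_i$ be $\widehat Se_i$ with its $i$-th coordinate replaced by $Y_{ii}$. For a subsample $X$ and $f\in\mathbb R^p$, let $z\in\mathbb R^N$ be the minimizer of least norm of
\begin{equation}\label{eq:z}
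\lambda\|z\|_2/\sqrt N+\|X_{-i}^Tz/N-f_{-i}\|_\infty .
\end{equation}
Our estimate of $e_i^T\Theta^*f$ is $\psi_X(i,f)=f^Tg_i-z^TXg_i/N$. Put $V_{ij}=\psi_{X^{(2)}}(i,\widehat Qe_j)-(\widehat S\widehat Q)_{ij}$.

\paragraph{Step 5 (completion).} For square matrices $V$ and $F$ of the same size, define
\[
\Comp(V,F)=\sym(V\widehat W),\qquad \widehat W\in\argmin_{\nm{W}\le3\mu}\|V^T(I-FW)\|_\infty .
\]
Put $\widetilde L=\Comp(V,\widehat Q)$.

\paragraph{Refitting.} After the third stage, each block may be refitted on $X^{(3)}$. Let $J_i$ be the support of $\widehat Se_i$. For $i,j\in\widehat\cC_k$, let $f^{ij}\in\mathbb R^p$ have coordinates $(\Pi_k)_{lj}$ for $l\in\widehat\cC_k\setminus J_i$ and zero elsewhere. Starting from $A^{(0)}=\widetilde L_k$, make $\lceil\log_2p\rceil$ updates
\begin{equation}\label{eq:refit}
V^{(t)}_{ij}=\psi_{X^{(3)}}(i,f^{ij})+\sum_{l\in J_i\cap\widehat\cC_k}A^{(t)}_{il}(\Pi_k)_{lj},\qquad
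A^{(t+1)}=\Comp(V^{(t)},\Pi_k).
\end{equation}
Obtain $\check L_k$ from the last iterate by keeping its $\rank(\Pi_k)$ eigenvalues of largest modulus.

\medskip
Several ingredients are borrowed. Step 1 is the program of \citet{clime}, followed by the bias correction of \citet{jankova}. The decreasing thresholds of Step 2 follow \citet{netrapalli}, with a linear program in place of their singular value decomposition. Step 4 adapts the score vectors of \citet{zhang} and \citet{javanmard}, in a form close to the residual balancing of \citet{athey}. Step 5 is a constrained form of the Nystr\"om approximation \citep{williams}.

\subsection{Tuning parameters and computation}
Let $\eta=\eta_{\rm ex}$ for the exhaustive version and $\eta=\eta_{\rm poly}$ for the polynomial version, where
\begin{equation}\label{eq:eta}
\eta_{\rm ex}=\lambda\Big(\frac1{\sqrt d}+\frac sd\Big),\qquad
\eta_{\rm poly}=\eta_{\rm ex}+\min\Big\{\lambda,\ \frac1d\sqrt{\frac pN}\Big\}.
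\end{equation}
We take $\delta=C_1\eta$, with $C_1$ as in Theorem \ref{thm:main}. The procedure uses the bounds $(M,\mu,s,d)$. It does not use the number of communities, their sizes or their ranks.

Every optimization problem above is convex, and we treat it as solved exactly. Those of the polynomial version and of the refit are linear, second-order cone or semidefinite programs of polynomial size. In the exhaustive version, Step 3 involves up to $p^{2d}$ pairs of vertices of $\K$.

\section{Theoretical properties}\label{sec:theory}
\subsection{Identifiability}
\begin{assumption}\label{a:reg}
$M^{-1}I\preceq\Theta^*\preceq MI$ and $\nm{L^*}\le M$. Each row of $S^*$ has at most $s$ nonzero entries, the diagonal included.
\end{assumption}
\begin{assumption}\label{a:self}
Condition \eqref{eq:self} holds, and $20\mu^2s\le d\le p$.
\end{assumption}

\begin{theorem}\label{thm:id}
For given $(M,\mu,s,d)$, a matrix $\Theta^*$ has at most one decomposition $S^*+L^*$ that satisfies Assumptions \ref{a:reg} and \ref{a:self}.
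\end{theorem}

The partition is not fixed in advance here, so the conclusion is global. The relation $s\lesssim d$ is the blockwise analogue of the condition of \citet{hsu}. Its order cannot be improved, since for $s\ge d$ a block of size $d$ can be absorbed into a diagonal $S^*$.

Our assumptions allow models that the theorem of \citet{shi} excludes. The next example is in the spirit of \citet{meinshausen}.

\begin{proposition}\label{prop:irr}
Let $p=4d$ with $d\ge60$, and let $A_4$ be the adjacency matrix of the $4$-cycle. Let $S^*=(I_4+0.4A_4)\otimes I_d$, and let $L^*$ have the four consecutive blocks $\sigma_k\mathbf 1\mathbf 1^T/d$ with $0<\sigma_k\le0.05$. Then Assumptions \ref{a:reg} and \ref{a:self} hold with $(M,\mu,s)=(5,1,3)$. The adaptive irrepresentability condition \citep[Assumption 5]{shi} fails for all weights and tuning constants.
\end{proposition}

\subsection{Non-asymptotic analysis}
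The following signal condition is used only for selection.
\begin{assumption}\label{a:sig}
$L^*$ has the form of Section \ref{sec:blocks}, including \eqref{eq:inc}. The nonzero entries of $S^*$ have modulus at least $\theta$. For every $k$, the entries of $L_k^*$ have modulus at least $\ell$, and its nonzero eigenvalues have modulus at least $d_k\ell$.
\end{assumption}
\citet{shi} also require all entries within a block to be nonzero. For a block of rank one, the bound on the eigenvalue follows from the bound on the entries. Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $c,C_1,C_2,C_3>0$, depending only on $(M,\mu)$, with the following property. Suppose that Assumptions \ref{a:reg} and \ref{a:self} hold and $s\lambda\le c$. Then, for either version, the statements below hold with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] $\Supp(\widehat S)\subseteq\Supp(S^*)$, and
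\[
\|\widehat S-S^*\|_\infty\le C_1\lambda,\qquad \|\widetilde L-L^*\|_\infty\le C_1\eta .
\]
\item[(ii)] If Assumption \ref{a:sig} holds with $\theta\ge C_2\lambda$ and $\ell\ge C_2\eta$, then $\widehat m=m$ and, after relabelling, $\widehat\cC_k=\cC_k$ for all $k$. Moreover $\|\widehat L-L^*\|_\infty\le C_3\eta$, and
\[
\sign(\widehat S)=\sign(S^*),\qquad \sign(\widehat L)=\sign(L^*),\qquad \rank(\widehat L_k)=\rank(L_k^*)\quad(k\in[m]).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a fixed model, let $\alpha=\alpha_n\to0$ slowly. Part (ii) then gives all the consistency conclusions of Theorem 2 of \citet{shi}, with errors of order $\sqrt{\log(1/\alpha_n)/n}$ in place of $n^{-1/2+\varepsilon}$. It also recovers the partition exactly without knowledge of $m$. Their conditions on the eigengap, the design, the initial weights and irrepresentability are not used. Our estimator is different from theirs, and Assumption \ref{a:self} is a quantitative replacement for their transversality condition. Neither set of hypotheses contains the other.
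\end{remark}

Part (i) applies also to the overlapping communities of Section \ref{sec:overlap}. For non-overlapped communities, the refit removes all terms of \eqref{eq:eta} except $\lambda/\sqrt d$, and it adapts to the size of each block.

\begin{theorem}\label{thm:refit}
Suppose that the conditions of Theorem \ref{thm:main}(ii) hold, with $C_2$ large enough, and that $d\ge4000\mu^4s$. Then, for either version, with probability at least $1-\alpha$ the conclusions of Theorem \ref{thm:main} hold and, for every $k\in[m]$,
\[
\|\check L_k-L_k^*\|_\infty\le C\sqrt{\frac{\log(p/\alpha)}{Nd_k}},\qquad
\sign(\check L_k)=\sign(L_k^*),\qquad \rank(\check L_k)=\rank(L_k^*).
\]
\end{theorem}

\subsection{Minimax optimality}
\begin{theorem}\label{thm:lower}
Let $M,\mu,s\ge2$, $d\ge20\mu^2s$, $p=md$, $0<\theta\le1/2$ and $0<\ell\le1/(2d)$. There is an absolute constant $c_0>0$ with the following property. For any estimators $\bar S,\bar L$ and any estimated partition, each event below has probability at least $1/2$ under some model satisfying Assumptions \ref{a:reg}--\ref{a:sig}:
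\begin{enumerate}
\item[(a)] $\sign(\bar S)\ne\sign(S^*)$, provided $n\theta^2\le c_0\log p$;
\item[(b)] $\sign(\bar L)\ne\sign(L^*)$, provided $nd\ell^2\le c_0\log p$;
\item[(c)] the partition is wrong, provided $nd\ell^2\le c_0\log p$ and $m\ge2$;
\item[(d)] $\|\bar S-S^*\|_\infty\ge c_0\min\{1,\sqrt{\log p/n}\}$;
\item[(e)] $\|\bar L-L^*\|_\infty\ge c_0\min\{\ell,\sqrt{\log p/(nd)}\}$.
\end{enumerate}
Part (e) holds even if $S^*$, the partition, the ranks and $\sign(L^*)$ are known.
\end{theorem}

Take $\alpha=1/p$ and $q\le n/2$. By parts (d) and (e) with $\ell=1/(2d)$, the rates of the exhaustive version in Theorem \ref{thm:main}(i) are minimax when $s\le\sqrt d$ and $n\ge Cd\log p$. Part (e) also shows that the rate in Theorem \ref{thm:refit} is optimal for blocks of equal size. For selection we obtain the following.

\begin{corollary}\label{cor}
Let Assumptions \ref{a:reg}--\ref{a:sig} hold with $s\le\sqrt d$, and take $\alpha=1/p$. The exhaustive version recovers the signs, the partition and the ranks with probability at least $1-1/p$ if
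\begin{equation}\label{eq:n}
n-q\ \ge\ C\Big(\frac{\log p}{\theta^2}+\frac{\log p}{d\ell^2}\Big).
\end{equation}
In the setting of Theorem \ref{thm:lower}, every procedure that does so needs $n$ of at least this order. The polynomial version succeeds once $C\ell^{-2}\min\{\log p,p/d^2\}$ is added to the right side of \eqref{eq:n}.
\end{corollary}

For example, if $\theta\asymp1$ and $\ell\asymp1/d$, the optimal sample size is of order $d\log p$, however many communities there are.

\begin{remark}
The polynomial version attains \eqref{eq:n} when $d$ is bounded or $p/d\lesssim\log p$. Elsewhere a gap is to be expected. For $M\ge2$, Theorem \ref{thm:main}(i) covers $S^*=I$ with $L^*=0$ or $L^*=-\beta vv^T$, where $0<\beta\le1/2$ and $v$ has $d$ nonzero entries $\pm d^{-1/2}$. An entrywise error below $\beta/(2d)$ distinguishes the two cases. This is sparse principal component detection, which is conjectured to be computationally hard when $\beta$ is well below $\min\{d/\sqrt n,\sqrt{p/n}\}$ \citep{berthet,ding}. Up to logarithms, that boundary corresponds to the extra term in $\eta_{\rm poly}$. We do not prove a computational lower bound.
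\end{remark}

\section{Conclusion}\label{sec:concl}
The number of observations needed to separate a sparse graph from low-rank communities is governed by the size of a community, and depends on the number of variables only through $\log p$. We determined it up to constants for well-conditioned models with incoherent blocks of bounded rank and $s\le\sqrt d$. For larger $s$ our upper bounds still hold, but we do not know whether the term $s\lambda/d$ is needed in the selection threshold. Adaptation to unknown $(s,d)$ and the sharp dependence on the block ranks also remain open. The constants have not been optimized, and we have not studied the procedure numerically.

\appendix
\numberwithin{equation}{section}
\section{Technical Details}\label{app}
We drop the stars on $\Theta,\Sigma,S,L$. By symmetry, \eqref{eq:self} gives $L=LQ^*=Q^{*T}L$.

For every matrix $A$ we have $A\K\subseteq\nm{A}\K$. Every $u\in\K$ has $\|u\|_2\le d^{-1/2}$, and the columns of every $Q\in\Q$ lie in $\mu\K$. It follows that, if $\|\cdot\|$ is any of the transposition-invariant norms $\|\cdot\|_\infty$, $\|\cdot\|_\square$, $\|\cdot\|_2/d$, and if $Q\in\Q$, then
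\begin{gather}
\|A_1AA_2\|\le\nm{A_1}\,\|A\|\,\nm{A_2},\qquad \|A\|_\square\le\|A\|_2/d\le\nm{A}/d,\label{eq:f1}\\
\|AA_2\|_\K\le\|A\|_\K\nm{A_2},\qquad \|Q^TA\|_\infty\le\mu\|A\|_\K,\qquad \|Q^TAQ\|_\infty\le\mu^2\|A\|_\square.\label{eq:f2}
\end{gather}

\subsection{Proof of Proposition \ref{prop:irr}}
The spectrum of $S$ lies in $[0.2,1.8]$, and $\nm{S}=1.8$, $L\succeq0$, $\nm{L}\le0.05$. With Section \ref{sec:blocks}, this verifies the two assumptions.

The irrepresentability condition implies that there is a symmetric $D$ with two properties. First, $D$ is the sum of a matrix supported on $\Supp(S)$ and a block-diagonal matrix. Second, $Z=\Sigma D\Sigma$ is zero on the diagonal, equals $1$ on the edges of $S$, and has modulus less than $1$ elsewhere.

Label the nodes of one $4$-cycle of $S$ as $1,2,3,4$ in cyclic order. Nodes $1$ and $3$ are not adjacent and lie in different communities, so $(\Theta Z\Theta)_{13}=D_{13}=0$. However,
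\[
(SZS)_{13}=Z_{13}+1.6+0.32Z_{24}>0.28,\qquad
\|\Theta Z\Theta-SZS\|_\infty\le2(1.8)(0.05)+0.05^2<0.19 .
\]
This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:id}}
Let $S+L=S'+L'$, where $L=LQ$ and $L'=L'Q'$ with $Q,Q'\in\Q$. The matrix $D=L-L'=S'-S$ satisfies $(I-Q^T)D(I-Q')=0$ and $\nm{D}\le2s\|D\|_\infty$. Hence $D=Q^TD+DQ'-Q^TDQ'$, and \eqref{eq:f1} gives
\[
\|D\|_\infty\le(2+\mu)\frac\mu d\nm{D}\le\frac{6\mu^2s}d\|D\|_\infty\le0.3\|D\|_\infty .
\]
So $D=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Proof strategy.} On one event determined by $X^{(1)}$, we analyse Steps 1--3 deterministically. We then condition on $X^{(1)}$ to control Step 4. Two matrix lemmas handle Step 5 and the third stage. The lemmas are proved in Section \ref{app:lemmas}.

\subsubsection{Lemmas}
Take $c=(5200\mu^2M^2)^{-1}$, so that $\lambda\le1/8$ in particular. Write
\[
Z_0=\widehat\Sigma-\Sigma,\qquad Z_1=Z_0\Theta=\widehat\Sigma\Theta-I,\qquad Z_2=\Theta Z_0\Theta .
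\]

\begin{lemma}\label{l:conc}
For fixed $u,v\in\mathbb R^p$ and $h\ge1$ with $h\lambda^2\le1/4$,
\begin{equation}\label{eq:conc}
\mathbb P\big(|u^TZ_0v|>8\sqrt h\,\lambda\,\|\Sigma^{1/2}u\|_2\|\Sigma^{1/2}v\|_2\big)\le4(\alpha/p)^{4h}.
\end{equation}
Let $\E$ be the event that the following hold for $a=0,1,2$:
\begin{enumerate}
\item[(a)] $\|Z_a\|_\infty\le8M\lambda$;
\item[(b)] $\|Z_a\|_\square\le8M\lambda/\sqrt d$, if $d\lambda^2\le1/4$;
\item[(c)] $\|Z_a\|_2\le4M(\sqrt{p/N}+3\lambda)$, if $p\le N$.
\end{enumerate}
Then $\mathbb P(\E)\ge1-\alpha/2$.
\end{lemma}

\begin{lemma}\label{l:pilot}
On $\E$, $\|Y-\Theta\|_\infty\le\epsilon$.
\end{lemma}

\begin{lemma}\label{l:sep}
On $\E$, $\Supp(\widehat S)\subseteq\Supp(S)$, and both $\|\widehat S-S\|_\infty$ and $\|L^{(T)}-L\|_\infty$ are at most $\lambda/c$. Consequently $\nm{\widehat S-S}\le s\lambda/c\le1$ and $\nm{\Theta-\widehat S}\le2M$.
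\end{lemma}

\begin{lemma}\label{l:probe}
On $\E$, whenever Step 3 is run, $\|L(I-\widehat QQ^*)\|_\infty\le C\eta$.
\end{lemma}

\begin{lemma}\label{l:meas}
Let $X$ be $X^{(2)}$ or $X^{(3)}$. Condition on the earlier subsamples, and suppose that $\E$ holds. For any collection of at most $p^2$ pairs $(i,f)$ determined by the earlier subsamples, with probability at least $1-\alpha/4$ all pairs satisfy
\[
|\psi_X(i,f)-e_i^T\Theta f|\le C\lambda\|f\|_2 .
\]
\end{lemma}

\begin{lemma}\label{l:comp}
Let $A$ be symmetric and let $\nm{F},\nm{W^*}\le3\mu$. If $\|V-AF\|_\infty\le\zeta$ and $\|A(I-FW^*)\|_\infty\le\zeta$, then $\|\Comp(V,F)-A\|_\infty\le216\mu^3\zeta$.
\end{lemma}

\begin{lemma}\label{l:trunc}
Let $A,\widetilde A$ be symmetric $h\times h$ matrices with $\|\widetilde A-A\|_\infty\le\delta$, where $\delta>0$. Suppose that the projector $P$ onto the range of $A$ has $P_{ii}\le\mu/h$ for all $i$, and that the nonzero eigenvalues of $A$ have modulus at least $4h\delta$. Let $\Pi$ be the spectral projector of $\widetilde A$ for the eigenvalues of modulus greater than $h\delta$. Then:
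\begin{enumerate}
\item[(a)] $\rank(\Pi\widetilde A)=\rank(\Pi)=\rank(A)$;
\item[(b)] $\|\Pi e_j\|_2\le3\sqrt{\mu/h}$ for all $j$, so that $\|\Pi\|_\infty\le9\mu/h$ and $\nm{\Pi}\le3\sqrt\mu$;
\item[(c)] $\|\Pi\widetilde A-A\|_\infty\le18\mu^{3/2}\delta$;
\item[(d)] $A\Pi W^*=A$ for some $W^*$ with $\nm{W^*}\le3\mu$.
\end{enumerate}
\end{lemma}

\subsubsection{Main steps}
\emph{Part (i).} Work on $\E$ and on the event of Lemma \ref{l:meas} for $X^{(2)}$ and the pairs $(i,\widehat Qe_j)$. Together they have probability at least $1-3\alpha/4$. Lemma \ref{l:sep} gives the claims about $\widehat S$. It also gives the claim about $\widetilde L$ if the algorithm stops after Step 2, because then $\eta_{\rm poly}\ge\lambda$.

Otherwise, since $\|\widehat Qe_j\|_2\le\mu/\sqrt d$,
\[
\|V-L\widehat Q\|_\infty\le\frac{C\lambda}{\sqrt d}+\nm{\widehat S-S}\,\|\widehat Q\|_\infty\le C\eta_{\rm ex}.
\]
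By Lemma \ref{l:probe}, we may apply Lemma \ref{l:comp} with $A=L$, $F=\widehat Q$, $W^*=Q^*$ and $\zeta=C\eta$. This gives $\|\widetilde L-L\|_\infty\le C_1\eta$.

\emph{Part (ii).} Put $C_3=18\mu^{3/2}C_1$ and take $C_2>C_3$. Part (i) and $\theta>C_1\lambda$ give $\sign(\widehat S)=\sign(S)$. Since $\ell\ge4\delta$, we have $|\widetilde L_{ij}|\ge3\delta$ within communities and $|\widetilde L_{ij}|\le\delta$ between them. The connected components are therefore the true communities.

Now apply Lemma \ref{l:trunc} to $A=L_k$ and $\widetilde A=\widetilde L_k$. It gives the ranks and the bound $\|\widehat L_k-L_k\|_\infty\le C_3\eta<\ell$. Both $\widehat L$ and $L$ vanish outside the blocks, so their signs agree. \qed

\subsection{Proof of Theorem \ref{thm:refit}}
Add the event of Lemma \ref{l:meas} for $X^{(3)}$ and the pairs $(i,f^{ij})$. The total failure probability is now at most $\alpha$. Fix $k$ and put $a_t=\|A^{(t)}-L_k\|_\infty$.

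Since $J_i$ is the support of $Se_i$, we have $e_i^T\Theta f^{ij}=\sum_{l\in\cC_k\setminus J_i}L_{il}(\Pi_k)_{lj}$. Hence \eqref{eq:refit} and Lemma \ref{l:trunc}(b) give
\[
\|V^{(t)}-L_k\Pi_k\|_\infty\le C\lambda/\sqrt{d_k}+9\mu sa_t/d .
\]
By Lemma \ref{l:trunc}(d) and Lemma \ref{l:comp},
\[
a_{t+1}\le C\lambda/\sqrt{d_k}+1944\mu^4sa_t/d\le C\lambda/\sqrt{d_k}+a_t/2 .
\]
As $a_0\le C_1\eta\le3C_1\lambda$, the last iterate has error at most $\delta_k=C'\lambda/\sqrt{d_k}$, where $C'$ depends only on $(M,\mu)$ and not on $C_2$.

Take $C_2>18\mu^{3/2}C'$, so that $\ell>18\mu^{3/2}\delta_k$. Apply Lemma \ref{l:trunc} to the last iterate, with $\delta_k$ in place of $\delta$. Its truncation keeps $\rank(L_k)=\rank(\Pi_k)$ eigenvalues, so it equals $\check L_k$. Parts (a) and (c) give the three claims. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Take $B^*=0$. Let $L_0$ have $m$ blocks $\ell\mathbf 1\mathbf 1^T$ of size $d$, with node $1$ in $\cC_1$, and let $\Theta_\circ=I+L_0$. Suppose that $\Theta_j=\Theta_\circ+\Delta_j$ has its spectrum in $[1/2,2]$. The Kullback--Leibler divergence of $N(0,\Theta_j^{-1})$ from $N(0,\Theta_\circ^{-1})$ is at most the sum of the divergences in both directions, which is
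\[
\tfrac12\operatorname{tr}(\Delta_j\Theta_j^{-1}\Delta_j\Theta_\circ^{-1})\le2\|\Delta_j\|_F^2 .
\]
Consider $J\ge\lfloor p/2\rfloor$ such models with
\begin{equation}\label{eq:fano}
n\max_j\|\Delta_j\|_F^2\le(\log p)/16 .
\end{equation}
By Fano's inequality, any estimator of the index $j$ has average error probability at least $1-(\tfrac18\log p+\log2)/\log J$. This is at least $1/2$, because $p\ge160$. We use five families.
\begin{enumerate}
\item[(a)] Keep $L_0$ and let $S_j=I+\theta(e_{2j-1}e_{2j}^T+e_{2j}e_{2j-1}^T)$ for $j\le p/2$. The sign patterns are distinct, and $\|\Delta_j\|_F^2=2\theta^2$.
\item[(b)] Keep $S=I$ and let $L_j=D_jL_0D_j$ with $D_j=I-2e_je_j^T$, for $j\in[p]$. The sign patterns are distinct, and $\|\Delta_j\|_F^2\le8d\ell^2$.
\item[(c)] Keep $S=I$ and exchange the memberships of node $1$ and a node $j\notin\cC_1$. This gives $p-d\ge p/2$ distinct partitions, and $\|\Delta_j\|_F^2\le8d\ell^2$.
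\item[(d)] Keep $L_0$ and let $S_j=I+be_je_j^T$ for $j\in[p]$, where $b=\frac14\min\{1,\sqrt{\log p/n}\}$. These matrices are $b$-separated in $\|\cdot\|_\infty$, and $\|\Delta_j\|_F^2=b^2$.
\item[(e)] Keep $S=I$ and let $L_j=D_jL_0D_j$ with $D_j=I+be_je_j^T$, for $j\in[p]$, where $b\ell=\min\{\ell/3,\sqrt{\log p/(48nd)}\}$. Condition \eqref{eq:inc} holds because $(1+b)^2\le2$. The matrices are $2b\ell$-separated in $\|\cdot\|_\infty$, and $\|\Delta_j\|_F^2\le3db^2\ell^2$. They share their partition, ranks and signs.
\end{enumerate}
In every family the spectra lie in $[1/2,2]$ and Assumptions \ref{a:reg}--\ref{a:sig} hold. Condition \eqref{eq:fano} holds with $c_0=1/128$. In (d) and (e), an error smaller than half the separation would identify $j$. This proves all five claims. \qed

\subsection{Proof of Corollary \ref{cor}}
For $s\le\sqrt d$ we have $\eta_{\rm ex}\le2\lambda/\sqrt d$. So \eqref{eq:n} with $C$ large gives $\theta\ge C_2\lambda$ and $\ell\ge2C_2\eta_{\rm ex}$. Since $d\ell\le\nm{L}\le M$, it also gives $n-q\ge CM^{-2}d\log p$, and hence $s\lambda\le c$. The additional term for the polynomial version gives $\ell\ge2C_2(\eta_{\rm poly}-\eta_{\rm ex})$. Theorem \ref{thm:main}(ii) now applies to both versions. Necessity follows from Theorem \ref{thm:lower}(a) and (b). \qed

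\subsection{Proof of Lemmas}\label{app:lemmas}
\subsubsection{Proof of Lemma \ref{l:conc}}
By \citet[Lemma 1]{laurent}, $|\chi^2_N/N-1|\le2\sqrt{t/N}+2t/N$ with probability at least $1-2e^{-t}$. Normalize so that $u^T\Sigma u=v^T\Sigma v=1$, and write
\[
4u^TZ_0v=(u+v)^TZ_0(u+v)-(u-v)^TZ_0(u-v).
\]
The variances $(u\pm v)^T\Sigma(u\pm v)$ sum to $4$. So $|u^TZ_0v|\le2\sqrt{t/N}+2t/N$ with probability at least $1-4e^{-t}$. The choice $t=4h\log(p/\alpha)$ gives \eqref{eq:conc}.

Both $\|\Sigma^{1/2}u\|_2$ and $\|\Sigma^{1/2}\Theta u\|_2$ are at most $\sqrt M\|u\|_2$. For (a), take $h=1$ and a union bound over pairs of coordinate vectors. For (b), take $h=d$ and a union bound over pairs of vertices of $\K$. A vertex has $d$ nonzero entries $\pm1/d$, so there are $2^d\binom pd\le p^d$ vertices. Each of (a) and (b) fails with probability at most $12\alpha^4/p^2$.

For (c), let $G=X^{(1)}\Sigma^{-1/2}$, which is a standard Gaussian matrix. By \citet[Theorem II.13]{davidson}, its singular values lie within $\sqrt p+\sqrt{2t}$ of $\sqrt N$ with probability at least $1-2e^{-t}$. Take $t=4\log(p/\alpha)$ and $\rho=\sqrt{p/N}+3\lambda\le2$. Then
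\[
\|Z_a\|_2\le M\|G^TG/N-I\|_2\le M(2\rho+\rho^2)\le4M\rho .
\]
The total failure probability is at most $26\alpha^4/p^2\le\alpha/2$, as $p\ge20$. \qed

\subsubsection{Proof of Lemma \ref{l:pilot}}
Put $D=\Theta_0-\Theta$. The columns of $\Theta$ are feasible in Step 1, so $\|\widehat\Sigma D\|_\infty\le16M\lambda$. Fix $j$, and let $v=De_j$, $x=\|v\|_1$ and $J=\Supp(Se_j)$. Outside $J$, the vector $\Theta e_j$ has $\ell_1$ norm at most $M$. Minimality therefore gives $\|v_{J^c}\|_1\le\|v_J\|_1+2M$, and so $x\le2\sqrt s\|v\|_2+2M$. Also
\[
\|v\|_2^2\le M(v^T\widehat\Sigma v-v^TZ_0v)\le8M^2\lambda(2x+x^2).
\]
Since $64M^2s\lambda\le1/2$, we get $x^2\le8s\|v\|_2^2+8M^2\le x+x^2/2+8M^2$. Hence $x\le6M$. Expanding the definition of $Y$,
\[
Y-\Theta=-Z_2-D^TZ_1-Z_1^TD-D^T\widehat\Sigma D .
\]
The four terms have entries bounded by $8M\lambda$, $48M^2\lambda$, $48M^2\lambda$ and $96M^2\lambda$. \qed

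\subsubsection{Proof of Lemma \ref{l:sep}}
We prove by induction that
\begin{equation}\label{eq:ind}
\|L^{(t)}-L\|_\infty+\epsilon\le\tau_t .
\end{equation}
For $t=0$ this follows from $\|L\|_\infty\le M$. Given \eqref{eq:ind}, Lemma \ref{l:pilot} yields $\|Y-L^{(t)}-S\|_\infty\le\tau_t$. Hence $\Supp(S^{(t)})\subseteq\Supp(S)$ and $\|S^{(t)}-S\|_\infty\le2\tau_t$.

Write $Y-S^{(t)}=L+U$. The matrix $U=(S-S^{(t)})+(Y-\Theta)$ is symmetric, and $\|U\|_\K\le b:=2s\tau_t/d+\epsilon$. The objective defining $Q_t$ takes the value $\|U(I-Q^*)\|_\K\le(1+\mu)b$ at $Q^*$. It follows that $\|L(I-Q_t)\|_\K\le2(1+\mu)b$. Using $L=Q^{*T}L$ and \eqref{eq:f2},
\[
\|(L+U)Q_t-L\|_\infty\le\|Q^{*T}L(I-Q_t)\|_\infty+\|Q_t^TU\|_\infty\le2\mu(1+\mu)b+\mu b\le5\mu^2b .
\]
Symmetrizing does not increase the error. Since $10\mu^2s/d\le1/2$,
\[
\|L^{(t+1)}-L\|_\infty+\epsilon\le\tau_t/2+6\mu^2\epsilon=\tau_{t+1}.
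\]
This proves \eqref{eq:ind}. Finally, $2\tau_T\le26\mu^2\epsilon=\lambda/c$. \qed

\subsubsection{Proof of Lemma \ref{l:probe}}
Let $H^*=\Theta-\widehat S$, which is feasible by Lemma \ref{l:sep}. Let $\omega=\max\{\|Z_1\|_\bullet,\|Z_2\|_\bullet\}$. We have $\mathcal R(H^*)=Z_1$ and $\widehat SZ_1=Z_2-H^*Z_1$, so the objective at $H^*$ is at most $4M\omega$.

Put $\Delta=\widehat H-H^*$. Then $\nm{\Delta}\le4M$ and $\widehat\Sigma\Delta=\mathcal R(\widehat H)-\mathcal R(H^*)$. Hence
\[
\|\widehat\Sigma\Delta\|_\bullet+\|\widehat S\widehat\Sigma\Delta\|_\bullet\le8M\omega .
\]
From $(\widehat S+H^*)\widehat\Sigma=I+Z_1^T$ we obtain
\[
\Delta=\widehat S\widehat\Sigma\Delta+H^*\widehat\Sigma\Delta-Z_1^T\Delta .
\]
By \eqref{eq:f1}, $\|\Delta\|_\bullet\le16M^2\omega+4M\omega\le20M^2\omega$. Since $H^*-L=S-\widehat S$ and $\nm{\widehat H-L}\le3M$, it follows that
\[
\gamma:=\|\widehat H-L\|_\bullet\le\min\Big\{20M^2\omega+\frac{s\lambda}{cd},\ \frac{3M}d\Big\}.
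\]
In the exhaustive version, use the first bound and Lemma \ref{l:conc}(b) if $d\lambda^2\le1/4$, and the second bound otherwise. In the polynomial version, $\eta=\eta_{\rm ex}+d^{-1}\sqrt{p/N}$ whenever Step 3 is run. Use the first bound and Lemma \ref{l:conc}(c) if $p\le N$, and the second bound otherwise. In all cases $\gamma\le C\eta$.

The objective defining $\widehat Q$ is at most $(1+\mu)\gamma$ at $Q^*$. Hence $\|L(I-\widehat Q)\|_\bullet\le2(1+\mu)\gamma$. Finally,
\[
L(I-\widehat QQ^*)=Q^{*T}L(I-\widehat Q)Q^* .
\]
By \eqref{eq:f1} and \eqref{eq:f2}, its entries are bounded by $2\mu^2(1+\mu)\gamma$. \qed

\subsubsection{Proof of Lemma \ref{l:meas}}
Fix $(i,f)$. Define $w$ by $w_i=0$ and $w_{-i}=(\Sigma_{-i,-i})^{-1}f_{-i}$. Then $(\Sigma w)_{-i}=f_{-i}$ and $w^T\Sigma w\le M\|f\|_2^2$. Apply \eqref{eq:conc} to the subsample $X$, with $h=1$, for the $p+1$ pairs $(e_l,w)$ with $l\ne i$, $(w,w)$ and $(e_i,e_i)$. This gives
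\[
\|X_{-i}^TXw/N-f_{-i}\|_\infty\le8M\lambda\|f\|_2,\qquad \|Xw\|_2^2\le2MN\|f\|_2^2,\qquad \|Xe_i\|_2^2\le2MN .
\]
Comparing $z$ with $Xw$ in \eqref{eq:z}, we get
\begin{equation}\label{eq:zb}
\|z\|_2/\sqrt N\le10M\|f\|_2,\qquad \|X_{-i}^Tz/N-f_{-i}\|_\infty\le10M\lambda\|f\|_2 .
\end{equation}
Let $\xi=X\Theta e_i$ and $v=g_i-\Theta e_i$. Then
\[
\psi_X(i,f)-e_i^T\Theta f=-z^T\xi/N+(f_{-i}-X_{-i}^Tz/N)^Tv_{-i}+(f_i-z^TXe_i/N)v_i .
\]
Lemmas \ref{l:pilot} and \ref{l:sep} give $|v_i|\le\epsilon$ and $\|v_{-i}\|_1\le2M$. By \eqref{eq:zb} and the Cauchy--Schwarz inequality, the last two terms are at most $C\lambda\|f\|_2$ in modulus.

Since $\Sigma\Theta e_i=e_i$, the vector $\xi\sim N(0,\Theta_{ii}I_N)$ is independent of $X_{-i}$, and hence of $z$. So, outside an event of probability $2(\alpha/p)^4$,
\[
|z^T\xi|/N\le\sqrt{8M}\,\lambda\,\|z\|_2/\sqrt N .
\]
By \eqref{eq:zb} this is also at most $C\lambda\|f\|_2$. Over all pairs, the failure probability is at most $p^2(4p+6)(\alpha/p)^4\le\alpha/4$. \qed

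\subsubsection{Proof of Lemma \ref{l:comp}}
Put $\kappa=3\mu$. Every feasible $W$ has $\nm{I-FW}\le2\kappa^2$, so $\|(V^T-F^TA)(I-FW)\|_\infty\le2\kappa^2\zeta$. Also $\|F^TA(I-FW^*)\|_\infty\le\kappa\zeta$. Comparing $\widehat W$ with $W^*$ gives
\[
\|F^TA(I-F\widehat W)\|_\infty\le\kappa\zeta+4\kappa^2\zeta\le5\kappa^2\zeta .
\]
By symmetry, $A=W^{*T}F^TA+(A-AFW^*)^T$. Multiplying on the right by $I-F\widehat W$, we get $\|A(I-F\widehat W)\|_\infty\le5\kappa^3\zeta+2\kappa^2\zeta$. Since $\|(V-AF)\widehat W\|_\infty\le\kappa\zeta$, we conclude that $\|V\widehat W-A\|_\infty\le8\kappa^3\zeta$. Symmetrizing does not increase the error. \qed

\subsubsection{Proof of Lemma \ref{l:trunc}}
Put $E=\widetilde A-A$, so that $\|E\|_2\le h\delta$. Part (a) follows from Weyl's inequality.

For (b), note that $\|Pe_j\|_2\le\sqrt{\mu/h}$ and $\nm{P}\le\sqrt\mu$. The matrix $\widetilde A(I-P)=E(I-P)$ therefore has entries bounded by $2\sqrt\mu\,\delta$. Every vector $x$ satisfies $h\delta\|\Pi x\|_2\le\|\widetilde Ax\|_2$. With $x=(I-P)e_j$ this gives $\|\Pi(I-P)e_j\|_2\le2\sqrt{\mu/h}$, and (b) follows.

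For (c), let $U=(I-\Pi)\widetilde A$. This matrix is symmetric and $\|U\|_2\le h\delta$, so $\|PUP\|_\infty\le\mu\delta$. By (b), the matrix $U(I-P)=(I-\Pi)E(I-P)$ has entries bounded by $8\mu\delta$. The identity
\[
U=PUP+U(I-P)+\big(U(I-P)\big)^TP
\]
now gives $\|U\|_\infty\le17\mu^{3/2}\delta$. Part (c) follows because $\Pi\widetilde A-A=E-U$.

For (d), we have $\|(I-\Pi)A\|_2\le\|U\|_2+\|E\|_2\le2h\delta$. Since $P=AA^+$, it follows that $\|(I-\Pi)P\|_2\le1/2$, and so $P\Pi P\succeq\frac34P$. Take $W^*=(P\Pi P)^+$. Then $A\Pi W^*=A(P\Pi P)W^*=AP=A$. The matrix $W^*$ is symmetric and $\|W^*e_j\|_2\le\frac43\|Pe_j\|_2$, so $\nm{W^*}\le\frac43\sqrt\mu\le3\mu$. \qed

\end{document}
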